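# Why do deep random forests fail? A one-covariance proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Garreau and von Luxburg (2018) proved that a forest of deep unsupervised trees is inconsistent if its trees tend to keep a query together with its nearest neighbor. We derive this theorem, with the same constant, from one covariance and the Cauchy–Schwarz inequality. We also give a short, self-contained proof of its principal application, the inconsistency of forests of random projection trees and spill trees. That result previously rested on a guarantee for nearest-neighbor search and required large leaves. Our proof covers every fixed leaf size for which the trees are defined.

## 1 Introduction

A random forest (Breiman, 2001) averages many randomized regression trees. A tree with leaves of bounded size reproduces the noise in a few responses, and one hopes that averaging will remove this noise. The main theorem of Tang et al. (2018) shows that it need not. Suppose the trees ignore the responses, have at most $n_0$ points per leaf, and put the query in a leaf with its nearest neighbor with probability at least $\gamma>0$. Then even an infinite forest is inconsistent.

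The original proof decomposes the risk into bias and variance, expresses the variance through the squared weights of the forest, and uses Jensen's inequality to return from the forest to a single tree. We work with a quantity that is *linear* in the estimator, and hence the same for a forest as for one tree. It is the covariance between the prediction error $\Delta$ and the noise $\varepsilon_I$ of the nearest neighbor. If the noise has variance $\sigma^2$, the argument reads

$$\sigma\sqrt{\mathbb E[\Delta^2]}\;\ge\;\mathbb E[\Delta\,\varepsilon_I]\;=\;\sigma^2\,\mathbb E[\text{weight of the nearest neighbor}]\;\ge\;\frac{\sigma^2\gamma}{n_0}.$$

The original proof of this abstract theorem is also elementary. The larger saving comes in verifying its hypothesis for actual trees. There Tang et al. invoke a theorem of Dasgupta and Sinha (2015), which finds the nearest neighbor with *high* probability. Inconsistency only needs *positive* probability. We may therefore restrict attention to samples in which the nearest neighbor is much closer to the query than all other points, and Markov's inequality shows that there are enough of them.

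## 2 Background on random forests

Let the query $X$ and the inputs $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $[0,1]^d$. For a measurable function $\eta$, we observe

$$Y_i=\eta(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

The internal randomness $\Theta$ of the trees is independent of the data and the query. Let $\mathcal G$ be the $\sigma$-field generated by $X,X_1,\dots,X_n$ and $\Theta$. The noise vector is independent of $\mathcal G$, and its entries are centered and uncorrelated, with variance $\sigma^2>0$. For an estimator $\widehat\eta_n$, put

$$\Delta:=\widehat\eta_n(X)-\eta(X),\qquad R_n:=\mathbb E[\Delta^2].$$

The estimator is *$\mathbb L^2$-consistent* if $R_n\to0$. We write $I$ for the index of the nearest neighbor of $X$, with ties broken by a fixed rule.

**Trees and forests.** A tree routes a point $x$ to a leaf cell $A(x)\ni x$, which contains $N(A(x))$ training points. It predicts their mean response, or $0$ if there are none. A forest averages $T$ trees with the same distribution, and for $T=\infty$ the average is the expectation over $\Theta$. In both cases the forest is a *local average estimator*,

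$$\widehat\eta_n(X)=\sum_{i=1}^n W_iY_i,\qquad W_i=\text{average over the trees of }\ \frac{\mathbb 1_{X_i\in A(X)}}{N(A(X))}, \tag{2.2}$$

where $0/0=0$. All our results hold for every $1\le T\le\infty$. The following terminology is that of Tang et al.

**Definition 1 (UW-property).** *An estimator $\sum_iW_iY_i$ has unsupervised weights if each $W_i$ is $\mathcal G$-measurable.*

**Definition 2 (Totally randomized deep trees).** *These are trees grown on all $n$ inputs, without access to the responses, whose leaves hold at most $n_0$ points for a constant $n_0$.*

**Definition 3 (Nearest-neighbor-preserving property).** *A tree has this property if, for some $\gamma>0$, the inequality $\mathbb P(X_I\in A(X))\ge\gamma$ holds for infinitely many $n$.*

### 2.1 Related work

Lin and Jeon (2006) obtained lower bounds on the risk of forests by viewing them as weighted nearest-neighbor rules. The results reproved here are those of Tang et al. (2018). Recently, Chetverikov et al. (2026) proved inconsistency for forests of response-dependent trees with one covariate. Neither their theorem nor that of Tang et al. contains the other. For the special case of the bagged nearest-neighbor rule, they give a short argument that also goes through the conditional variance (their Eqs. (6) and (7)).

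Our tools are classical. Reading the weights of a linear smoother as covariances is standard in the theory of degrees of freedom (Efron, 2004), and bounding a second moment by a covariance is the device behind the Cramér–Rao inequality. From Dasgupta and Sinha (2015) we take the plan of counting the points that project between a query and its neighbor, controlling this count by distance ratios, and using the geometric decay of node sizes. Inequality (B.1) below is theirs. We derive it from the random-hyperplane formula used by Goemans and Williamson (1995).

### 2.2 Overview of our results

Section 3 states the covariance identity. Section 4.1 contains the main theorem, its application to random projection and spill trees, and a variant for small cells. Section 4.2 treats subsamples of fixed size. Theorems 1–3 and Proposition 1 are numbered as in Tang et al. The Appendix contains all proofs, and relies on no result of the papers above.

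## 3 Noise in local average estimators

The error of a local average estimator is correlated with each noise variable in proportion to its weight.

**Lemma 1 (Weights are covariances).** *Under Eq. (2.1) and the UW-property, $\mathbb E[\Delta\,\varepsilon_i\mid\mathcal G]=\sigma^2W_i$ for every $i$.*

Since the identity is conditional on $\mathcal G$, we may choose $i$ after seeing the query and the inputs.

## 4 Inconsistency of random forests

### 4.1 Forests without subsampling

**Trees that preserve nearest neighbors.** Choosing $i=I$ gives the main theorem.

**Theorem 1 (Deep trees that preserve nearest neighbors give inconsistent forests).** *Under Eq. (2.1), every forest of totally randomized deep trees satisfies*

$$R_n\ \ge\ \frac{\sigma^2}{n_0^2}\,\mathbb P\big(X_I\in A(X)\big)^2\qquad\text{for all } n.$$

*In particular, if the trees are nearest-neighbor-preserving, the forest is $\mathbb L^2$-inconsistent.*

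No assumption is made on $\mu$, and none on $\eta$ beyond measurability.

**Example: random projection trees and spill trees.** Both algorithms split every node that holds $m>n_0$ points. They draw a fresh uniform unit vector $U$ and sort the projections of these points on $U$ as $s_1\le\dots\le s_m$. We use the usual empirical quantiles, and route queries in spill trees by the median, as Dasgupta and Sinha do.

- The *random projection tree* draws $q$ uniformly from $[\frac14,\frac34]$ and sets $k=\lceil qm\rceil$. A training point or query $z$ goes left if $U\cdot z\le s_k$, and right otherwise.
- The *spill tree* with parameter $\alpha\in(0,\frac12)$ sets $k=\lceil(\frac12+\alpha)m\rceil$. The left child receives the $k$ lowest points and the right child the $k$ highest. A query $x$ goes left if $U\cdot x\le s_{\lceil m/2\rceil}$, and right otherwise. We assume that $k<m$ for all $m>n_0$, since otherwise the recursion does not terminate on large samples.

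We say that $\mu$ has *doubling dimension* $d_0\ge1$ if it is not a point mass and

$$\mu(\mathcal B(x,ar))\le a^{d_0}\mu(\mathcal B(x,r))\qquad\text{for all }x\in\operatorname{supp}\mu,\ r>0,\ a\ge1. \tag{4.1}$$

The doubling assumption of Tang et al. implies this one.

**Theorem 2 (Random projection forests fail at every fixed leaf size).** *Assume Eq. (2.1), and let $\mu$ have doubling dimension $d_0$. For either tree, with leaf size $n_0\ge1$, there is a constant $c>0$ such that for all $n$,*

$$\mathbb P(X_I\in A(X))\ge c\qquad\text{and}\qquad R_n\ge\sigma^2c^2/n_0^2 .$$

*For random projection trees, $c$ depends only on $d_0$.*

Tang et al. prove inconsistency for $d_0\ge2$ and particular large values of $n_0$. For random projection trees, those values are exponential in $d_0^3$.

**Trees with small cells.** We can also test the error against the total noise near the query.

**Proposition 1 (Small cells give inconsistent forests).** *Assume Eq. (2.1), and let $\mu$ have a density bounded by $f_{\max}$. If the trees ignore the responses and have no empty leaves, then for every $M>0$,*

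$$R_n\ \ge\ \frac{\sigma^2}{f_{\max}(2M)^d}\;\mathbb P\big(\operatorname{diam}A(X)\le Mn^{-1/d}\big)^2 .$$

The original proof uses Bernstein's inequality and a positive lower bound on the density. We need neither.

### 4.2 Forests with a fixed subsample size

Here the failure is due to bias. A tree that sees only $m$ points rarely sees the largest values of $\eta$.

**Theorem 3 (Undersampled forests fail on nonconstant functions).** *Assume Eq. (2.1), with $\eta(X)$ integrable and not almost surely constant. Suppose each tree uses only $m$ observations drawn with replacement, where $m$ is fixed. If the splits ignore the responses and no leaf is empty, then $\inf_nR_n>0$.*

Tang et al. state their Theorem 3 without a condition on $\eta$, and their proof shows that it holds for some bounded continuous $\eta$. Constant functions must be excluded. Indeed, the infinite forest has $\sum_iW_i=1$ and $0\le W_i\le m/n$, so $R_n\le\sigma^2m/n$ when $\eta$ is constant.

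## 5 Discussion

Averaging trees leaves unchanged their covariance with any fixed function of the data and the query. A forest therefore fails whenever a single tree stays correlated with the noise of the nearest neighbor. For random projection and spill trees, this correlation is already supplied by the queries that fall unusually close to a training point.

As in the original results, the splits must ignore the responses, because Lemma 1 can fail otherwise. Also, the constant $c$ in Theorem 2 is small. It suffices for inconsistency, but does not replace the search guarantees of Dasgupta and Sinha.

# Appendix

Section A proves the results of the main text. Section B contains two lemmas that are used only for Theorem 2. When bounding $R_n$ from below we may assume that it is finite, so the products $\Delta\varepsilon_i$ are integrable.

## A Proofs of the main results

**Proof of Lemma 1.** We have $\Delta=b+\sum_jW_j\varepsilon_j$, where $b=\sum_jW_j\eta(X_j)-\eta(X)$ and the $W_j$ are $\mathcal G$-measurable. Multiply by $\varepsilon_i$, and use $\mathbb E[\varepsilon_i\mid\mathcal G]=0$ and $\mathbb E[\varepsilon_i\varepsilon_j\mid\mathcal G]=\sigma^2\mathbb 1_{i=j}$. $\square$

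**Proof of Theorem 1.** The index $I$ depends only on the query and the inputs, so $\mathbb E[\varepsilon_I^2]=\sigma^2$. The Cauchy–Schwarz inequality, Lemma 1 and Eq. (2.2) give, in this order,

$$\sigma\sqrt{R_n}\ \ge\ \mathbb E[\Delta\,\varepsilon_I]\ =\ \sigma^2\,\mathbb E[W_I]\ =\ \sigma^2\,\mathbb E\!\left[\frac{\mathbb 1_{X_I\in A(X)}}{N(A(X))}\right]\ \ge\ \frac{\sigma^2}{n_0}\,\mathbb P(X_I\in A(X)).\qquad\square$$

**Proof of Theorem 2.** Condition on $X=x\in\operatorname{supp}\mu$. Set $p:=2d_0$ and $y:=X_I$, and define

$$Z:=\sum_{i\ne I}\left(\frac{\|x-y\|}{\|x-X_i\|}\right)^{p}. \tag{A.1}$$

Let $\tau=1/12$ for the random projection tree and $\tau=\alpha$ for the spill tree. By Lemma 2, with probability at least $\tau^p/6$ all the points are distinct and $Z\le\tau^p$. By Lemma 3, for each such sample we have $y\in A(x)$ with probability at least a constant $\kappa>0$. Hence $\mathbb P(X_I\in A(X))\ge c:=\kappa\tau^p/6$, and Theorem 1 applies. $\square$

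**Proof of Proposition 1.** Let $J:=\{i:\|X_i-X\|\le Mn^{-1/d}\}$ and $\xi:=\sum_{i\in J}\varepsilon_i$. Then $\mathbb E[\xi^2]=\sigma^2\,\mathbb E|J|\le\sigma^2f_{\max}(2M)^d$. A tree with $\operatorname{diam}A(X)\le Mn^{-1/d}$ gives total weight $1$ to $J$. So, by Cauchy–Schwarz and Lemma 1,

$$\sqrt{R_n\,\mathbb E[\xi^2]}\ \ge\ \mathbb E[\Delta\,\xi]\ =\ \sigma^2\,\mathbb E\Big[\sum_{i\in J}W_i\Big]\ \ge\ \sigma^2\,\mathbb P\big(\operatorname{diam}A(X)\le Mn^{-1/d}\big).\qquad\square$$

**Proof of Theorem 3.** Let $H$ be the maximum of $m$ independent copies of $\eta(X)$, and let $b:=\mathbb E[H]$. Given $\mathcal G$, the mean prediction of a tree is at most the maximum of $\eta$ over its subsample. That subsample consists of at most $m$ i.i.d. inputs, independent of $X$. Hence $\mathbb E[\widehat\eta_n(X)\mid X]\le b$, and Jensen's inequality gives

$$R_n\ge\mathbb E\big[(\eta(X)-b)_+^2\big].$$

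The right side does not depend on $n$. If it were zero, we would have $\eta(X)\le b$ almost surely, and therefore $H=b$ almost surely. Then $\mathbb P(\eta(X)<b)^m=\mathbb P(H<b)=0$, so $\eta(X)$ would be almost surely constant. $\square$

## B Auxiliary results

**Lemma 2 (The nearest neighbor can be much closer than all other points).** *Let $\mu$ have doubling dimension $d_0$, and fix $x\in\operatorname{supp}\mu$. Then $x,X_1,\dots,X_n$ are almost surely distinct, and the variable in Eq. (A.1) satisfies $\mathbb P(Z\le t)\ge t/6$ for all $n$ and all $t\in(0,1]$.*

*Proof.* Put $F_x(r):=\mu(\mathcal B(x,r))$. Letting $a\downarrow1$ in Eq. (4.1) shows that $F_x$ has no jump at any $r>0$. An atom of $\mu$ would create such a jump for every other point of the support. So $\mu$ has no atoms, and $F_x$ is continuous.

The variables $V_i:=F_x(\|x-X_i\|)$ are therefore i.i.d. uniform on $[0,1]$, with minimum $V_I$. By Eq. (4.1), $Z\le\sum_{i\ne I}(V_I/V_i)^2$. Given $I$ and $V_I=v$, each of the other $V_i$ is uniform on $[v,1]$, so

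$$\mathbb E[Z\mid V_I=v]\ \le\ \frac{n-1}{1-v}\int_v^1\frac{v^2}{u^2}\,du\ =\ (n-1)v .$$

For $v\le t/(2n)$, Markov's inequality gives $\mathbb P(Z\le t\mid V_I=v)\ge1/2$. Finally, $\mathbb P(V_I\le t/(2n))\ge1-e^{-t/2}\ge t/3$. $\square$

**Lemma 3 (Such a neighbor can follow the query to its leaf).** *Fix distinct points $x,X_1,\dots,X_n$ with $Z\le\tau^p$, in the notation of the proof of Theorem 2. Then $\mathbb P_\Theta(y\in A(x))\ge\kappa>0$. The constant $\kappa$ depends only on $p$ for the random projection tree, and only on $p,\alpha,n_0$ for the spill tree.*

*Proof.* Consider a node reached by $x$ whose point set $S$ contains $y$ and has size $m>n_0$. The projections of all points on $U$ are almost surely distinct. Let $B$ be the number of points of $S$ that project strictly between $x$ and $y$.

**Few points project between $x$ and $y$.** A point $z\in S\setminus\{y\}$ is counted when $U\cdot(x-z)$ and $U\cdot(y-z)$ have opposite signs. By rotation invariance this has probability $\theta/\pi$, where $\theta$ is the angle between $x-z$ and $y-z$. This angle is at most $\pi/2$, because $\|x-y\|\le\|x-z\|$. The distance from $x$ to the line through $y$ and $z$ is $\|x-z\|\sin\theta\le\|x-y\|$. Thus

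$$\frac\theta\pi\le\frac{\sin\theta}2\le\frac{\|x-y\|}{2\|x-z\|}. \tag{B.1}$$

Summing over $z$ and applying Hölder's inequality, we get

$$\mathbb E[B]\le\tfrac12\,m^{1-1/p}Z^{1/p}\le\tfrac\tau2\,m^{1-1/p}. \tag{B.2}$$

**One split.** Call the split *good* if the child reached by $x$ contains $y$ and has at most $\beta m$ points. We claim that, for a suitable constant $\beta<1$, it fails to be good with probability at most

$$h(m):=\min\{11/12,\ 4m^{-1/p}\}.$$

For the spill tree, take $\beta:=\sup_{m>n_0}\lceil(\frac12+\alpha)m\rceil/m$. Each of these ratios is below $1$, as is their limit, so $\beta<1$. If $x$ goes left without $y$, the points of ranks $\lceil m/2\rceil,\dots,k$ project between them. If $x$ goes right without $y$, the points of ranks $m-k+1,\dots,\lceil m/2\rceil$ do. In both cases $B\ge k-m/2\ge\alpha m$. By Eq. (B.2) and Markov's inequality, this has probability at most $\frac12m^{-1/p}\le h(m)$.

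For the random projection tree, take $\beta:=6/7$. If $k<m$, each child has at most $\min\{m-1,\lceil3m/4\rceil\}\le\beta m$ points. Also, $k$ is independent of $U$ and takes each value with probability at most $2/m$. The split is good unless one of two events occurs.

1. *The point of rank $k$ projects strictly between $x$ and $y$.* This has probability at most $2\,\mathbb E[B]/m\le m^{-1/p}/12$.
2. *The point of rank $k$ is $y$, or $k=m$.* This has probability at most $\min\{5/6,\,3/m\}$. Indeed, for $m\ge4$ we always have $k<m$, so the probability is at most $2/m$. For $m=3$, the values $k=1$ and $k=2$ each have probability at least $1/6$, and one of them is not the rank of $y$. For $m=2$, with probability $1/4$ we have $k=1$ while $y$ has rank $2$.

The two bounds add up to at most $h(m)$, which proves the claim.

**All splits.** We show by induction on $L$ that, from any node that is reached by $x$, contains $y$ and has $m<\beta^{-L}$ points, the query reaches a leaf containing $y$ with probability at least $\prod_{0\le\ell<L}(1-h(\beta^{-\ell}))$.

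For $L=0$ there is no such node. To pass from $L$ to $L+1$, it suffices to consider an internal node with $\beta^{-L}\le m<\beta^{-L-1}$. Since $h$ is nonincreasing, its split is good with probability at least $1-h(\beta^{-L})$. The child reached by $x$ then contains $y$ and has fewer than $\beta^{-L}$ points. Its subtree uses fresh randomness, so the induction hypothesis applies to it.

Taking the node to be the root, we obtain

$$\mathbb P_\Theta(y\in A(x))\ \ge\ \kappa:=\prod_{\ell\ge0}\big(1-h(\beta^{-\ell})\big).$$

This product is positive, because every factor is at least $1/12$ and $\sum_\ell h(\beta^{-\ell})\le4\sum_\ell\beta^{\ell/p}<\infty$. $\square$
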